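# The cost of making an on-line learner tolerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a concept class of VC dimension $d$. Suppose we are given two subroutines: an on-line learner that makes at most $M$ mistakes when there is no noise, and a procedure that minimizes disagreements on finite samples. We combine them into a randomized learner that makes at most $K+\varepsilon T+(M/\varepsilon)^{O(\sqrt d)}$ expected mistakes on any fixed sequence of $T$ trials with $K$ noisy labels. Its expected time per trial is $(M/\varepsilon)^{O(\sqrt d)}$, whereas earlier conversions have an exponent at least linear in $d$. If the given learner is proper, we obtain a proper learner that, with high probability, tolerates any noise rate below the information-theoretic limit of Auer and Cesa-Bianchi. Finally, we prove that the exponent $\sqrt d$ is optimal among black-box conversions when $d$ is at most a small power of $M$. This holds already at noise rate $M^{-1+\gamma}$, for any fixed $\gamma>0$.

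## 1. Introduction

An on-line learner predicts the labels of a sequence of instances, one at a time, and is charged for each wrong prediction. The labels come from an unknown concept in a class $\mathcal C$, except that an adversary may falsify some of them.

Auer and Cesa-Bianchi [3] contrasted two ways of coping with such noise. General *conversion strategies* [7] apply to any noise-free learner, but are inefficient. Their own extension of the Closure Algorithm is efficient and often reaches the best noise rate possible for its hypothesis class, but it is tied to one algorithm and to intersection-closed classes. This leaves open how cheap a general conversion can be.

Two obstacles are evident. On-line learning may be hard even without noise, and fitting a noisy sample may be hard even off-line, as is believed for parities. We remove both by granting a noise-free learner $A$ with mistake bound $M$, together with a *minimizer* (an ERM oracle) that returns a concept with the fewest disagreements on a given sample. Any remaining cost comes from facing adversarial order and adversarial noise together.

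We show that for constant $\varepsilon$ this cost is $M^{\Theta(\sqrt d)}$, where $d$ is the VC dimension.

* The upper bound (theorem 3.1) holds for every class. Since $d\le M$, it is always subexponential in $M$.
* The lower bound (theorem 4.1) holds for strategies that use the subroutines as black boxes, and for $d$ up to a small power of $M$. It holds even if calls to the minimizer are free.

Restarting $A$ after every $M+1$ mistakes tolerates noise rates below $1/(M+1)$. We show that no general conversion of polynomial cost improves on this by a power of $M$, even for proper learners of classes whose information-theoretic noise limit is a constant (corollary 5.2). At cost $M^{O(\sqrt d)}$, that limit can be approached for every proper learner (corollary 5.1).

The conversions in [4,7] simulate a number of copies of $A$ that is exponential in $M$. Keeping only the copies whose labels are realizable leaves $T^{O(d)}$ of them, by Sauer's lemma; see Attias, Hanneke and Ramaswami [2]. This is the closest earlier result known to us. With a minimizer alone, mistake bounds must be exponential in the Littlestone dimension [1,10,12]. Those lower bounds concern the difficulty of noise-free learning, so they do not apply once $A$ is given.

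Our strategy rests on a dichotomy. If few labelings of a small set of past instances are plausible, we try $A$ on all of them. If many are plausible, we can afford to impose a random one on the class, and we recurse on a shorter time scale. The instances used on all the scales together have only $M^{O(d)}$ labelings, so a choice among $M^{\Theta(\sqrt d)}$ possibilities can rarely be repeated $\sqrt d$ times.

To keep the imposed labeling stable we follow the perturbed leader [11], with perturbations on a small set of instances as in [15]. The lower bound borrows from Blum [5] the idea that later instances disclose earlier labels, and adds a separate secret on each time scale.

## 2. Definitions and basic facts

Concepts are subsets of a domain $X$, identified with their characteristic functions. We write $[k]=\{1,\dots,k\}$. A *sample* is a finite sequence of labeled instances. It is *realizable* if some concept in $\mathcal C$ agrees with all of it. It has *at most $K$ noisy labels* if some concept disagrees with at most $K$ of its entries. For a sample $\Gamma$, let $\mathcal C_\Gamma$ be the set of concepts that agree with $\Gamma$. Let $\mathrm{opt}(\Gamma,S)$ be the least number of disagreements on $S$ of a member of $\mathcal C_\Gamma$.

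A *learner* $A$ maps each sample $S$ to a hypothesis $A(S)\subseteq X$. It has *mistake bound* $M$ if it errs at most $M$ times along any realizable sample. It is *proper* if its hypotheses belong to $\mathcal C$. We assume $1\le d\le M$; the second inequality is automatic. A *minimizer* maps each sample to a concept with the fewest disagreements on it. Both subroutines are deterministic.

A *conversion strategy* is a randomized on-line algorithm that is given numerical parameters such as $M$ and $d$, but has access to $\mathcal C$ only through $A$ and the minimizer. It may call them on samples built from the instances presented so far, including the current one, with arbitrary labels. It may also evaluate the returned hypotheses on those instances. A call costs the time needed to write its argument.

The *Helly number* $h$ of $\mathcal C$ is the least integer such that every unrealizable sample has an unrealizable subsample of size at most $h$. It is called the dual Helly number in [6,9]. The argument of [3, theorem 4.1], applied to a minimal unrealizable sample of size $h$, forces at least $hK$ mistakes from any learner that must announce a hypothesis in $\mathcal C$ before each example is chosen. Thus $1/h$ is the noise limit for such learners.

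If $A$ is proper, then $h\le M+1$. Indeed, an unrealizable sample contains a counterexample to every hypothesis of $A$, and $M+1$ successive counterexamples cannot be realizable.

**Fact 2.1** [14]. A class of VC dimension $d$ induces at most $(k+1)^d$ labelings of any $k$ instances.

**Fact 2.2** [8, chapters 2 and 4]. Given $E$ experts and a horizon $\ell$, the randomized exponential weights algorithm follows one expert in each trial. Its expected number of mistakes exceeds that of the best expert by at most $\sqrt{(\ell\ln E)/2}$.

For instances $z=(z_1,\dots,z_k)$ and $u\in\{0,1\}^k$, let $\langle z,u\rangle$ be the sample $(z_1,u_1),\dots,(z_k,u_k)$. Given $\Gamma$ and $z$, we call $u$ a *pattern* if $\Gamma\cup\langle z,u\rangle$ is realizable. The next fact is Lawler's method [13].

**Fact 2.3.** For any sample $S$, the patterns can be listed in nondecreasing order of $\mathrm{opt}(\Gamma\cup\langle z,u\rangle,S)$, using at most $k+1$ calls to the minimizer per pattern.

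*Proof.* To find the cheapest pattern with a prescribed prefix, add to $S$ the examples of $\Gamma$ and of the prefix, each repeated $|S|+1$ times. The minimizer satisfies all the added examples if that is possible.

Maintain a partition of the unlisted patterns into sets with prescribed prefixes, together with a cheapest member of each set. Output the cheapest of these members, say $u$. Then split the rest of its set into at most $k$ parts, according to the first coordinate that differs from $u$. □

## 3. A subexponential conversion strategy

**Theorem 3.1.** There is a conversion strategy with the following property. Let $\mathcal C$ have VC dimension $d$, let $A$ have mistake bound $M$, and let $0<\varepsilon\le1/2$. On any fixed sequence of $T$ trials with at most $K$ noisy labels, the expected number of mistakes is at most
$$K+\varepsilon T+(M/\varepsilon)^{O(\sqrt d)}.$$
The expected time per trial is $(M/\varepsilon)^{O(\sqrt d)}$, and every hypothesis used is an output of $A$.

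We use the integer $L=\lceil\sqrt d\,\rceil$, the accuracy $\delta=1/\lceil 7L/\varepsilon\rceil$, and the integers
$$n=\frac M\delta,\qquad R=\frac{2n}\delta,\qquad B=\frac{nR}\delta,\qquad Q=\frac{(nL+1)^L}\delta,\qquad J=\frac Q\delta .$$
The time scales are
$$T_0=\big\lceil\delta^{-2}\ln((B+1)J)\big\rceil,\qquad T_j=nB\,T_{j-1}\quad(1\le j\le L).$$

The strategy is built from the procedure $\mathrm{Play}(j,\Gamma)$ of figure 1, which handles a *window* of $T_j$ trials. For $j\ge1$, the window is divided into $n$ *segments* of length $\ell=BT_{j-1}$. Each segment is divided into $B$ *blocks* of length $T_{j-1}$.

During segment $i$ the procedure holds *anchors* $z=(z_1,\dots,z_{i-1})$, one from each earlier segment. Patterns are taken with respect to $\Gamma$ and $z$. For a pattern $u$ and $0\le b\le B$, put
$$F_b(u)=\mathrm{opt}\big(\Gamma\cup\langle z,u\rangle,\ \text{the first $b$ blocks of the segment}\big).$$
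Then $F_0(u)=0$ and $0\le F_b(u)-F_{b-1}(u)\le T_{j-1}$.

> **Procedure** $\mathrm{Play}(j,\Gamma)$.
> **Input:** A level $j$ and a realizable sample $\Gamma$.
>
> If $j=0$, use the hypothesis $A(\emptyset)$ throughout. Otherwise, **for** each segment $i=1,\dots,n$:
>
> 1. *Mark* each vector of $\{0,1\}^{i-1}$ independently with probability $1/Q$. Draw $w_1,\dots,w_{i-1}$ independently and uniformly from $\{T_{j-1},2T_{j-1},\dots,RT_{j-1}\}$.
> 2. Simulate the following *delegate*. At the start of block $b$, it finds a marked pattern $u^b$ minimizing $F_{b-1}(u)+w\cdot u$. It then runs $\mathrm{Play}(j-1,\Gamma\cup\langle z,u^b\rangle)$ on that block. If no pattern is marked, it uses $A(\emptyset)$.
> 3. For $0\le b\le B$, once $b$ blocks have passed, compute a list $\Lambda_b$ of $J$ patterns with the smallest values of $F_b$. If there are fewer than $J$ patterns, list them all and pad with repetitions.
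> 4. For $0\le b\le B$ and $r\in[J]$, expert $(b,r)$ copies the delegate on the first $b$ blocks. Afterwards it uses $A(\langle z,u\rangle)$, where $u$ is entry $r$ of $\Lambda_b$. Predict throughout the segment by running exponential weights on these experts.
> 5. When the segment ends, let $z_i$ be the instance of a uniformly random trial of the segment.

*Figure 1. The recursive conversion.*

For a call of Play, let $Z$ be the number of trials of its window that are handled by a call of level 0. These are the trials on which the recursion reaches the bottom. We first bound the mistakes in terms of $Z$, and then show that $Z$ is small.

**Lemma 3.2.** For every realizable $\Gamma$ and every fixed window $S$, the expected number of mistakes of $\mathrm{Play}(j,\Gamma)$ is at most
$$\mathrm{opt}(\Gamma,S)+6j\delta T_j+\mathbf E[Z].$$

The proof uses the following lemma, which says that the constraints imposed by the delegate are cheap.

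**Lemma 3.3.** Fix a segment, its anchors and its marks. For every marked pattern $u$ and every $0\le\beta\le B$,
$$\mathbf E_w\sum_{b=1}^{\beta}\mathrm{opt}\big(\Gamma\cup\langle z,u^b\rangle,\text{ block }b\big)\le F_\beta(u)+2\delta\ell .$$

*Proof.* A concept attaining $F_b(u^b)$ has at least $F_{b-1}(u^b)$ disagreements on the first $b-1$ blocks. Hence term $b$ of the sum is at most $F_b(u^b)-F_{b-1}(u^b)$.

Let $g_b$ be the minimum of $F_b(v)+w\cdot v$ over marked patterns $v$. It is attained by $u^{b+1}$, where we define $u^{B+1}$ by the same rule. The sequence $g_b$ is nonnegative and nondecreasing. If $u^{b+1}=u^b$, then term $b$ is at most $g_b-g_{b-1}$. In any case it is at most $T_{j-1}$. The sum is therefore at most
$$g_\beta+T_{j-1}\,\big|\{b\in[B]:u^{b+1}\ne u^b\}\big|.$$
Moreover, $g_\beta\le F_\beta(u)+nRT_{j-1}=F_\beta(u)+\delta\ell$. It remains to show that $u^{b+1}\neq u^b$ has probability at most $\delta$.

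Consider a coordinate $a$ on which the marked patterns are not all equal, and fix every weight except $w_a$. With both minima taken over marked patterns, let
$$\Delta_b=\min_{v_a=0}\big(F_b(v)+w\cdot v\big)-\min_{v_a=1}\big(F_b(v)+w\cdot v-w_a\big).$$
This quantity does not depend on $w_a$. From $b-1$ to $b$, each minimum grows by an amount in $[0,T_{j-1}]$, so $|\Delta_b-\Delta_{b-1}|\le T_{j-1}$.

Now $u^{b+1}_a=1$ implies $w_a\le\Delta_b$, and $u^{b+1}_a=0$ implies $w_a\ge\Delta_b$. Thus $u^{b+1}_a\ne u^b_a$ forces $w_a$ into the closed interval between $\Delta_{b-1}$ and $\Delta_b$. That interval contains at most two of the $R$ possible values. A union bound over the coordinates gives $2n/R=\delta$. □

*Proof of lemma 3.2.* We use induction on $j$. For $j=0$ we have $Z=T_0$, and there is nothing to prove. Let $j\ge1$, and fix $C\in\mathcal C_\Gamma$ attaining $\mathrm{opt}(\Gamma,S)$.

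Consider segment $i$ and condition on its anchors. We use the following notation:

* $u^*$ is the pattern of $C$;
* $k_b$ is the number of disagreements of $C$ on the first $b$ blocks;
* $D_i$ is the number of trials of the segment on which $A(\langle z,u^*\rangle)$ differs from $C$;
* $Z_i$ is the contribution of the segment to $Z$.

Let $\beta$ be the least $b$ with $u^*\in\Lambda_b$, and consider the expert $(\beta,r)$ that switches to $u^*$. If there is no such $b$, let $\beta=B$ and consider the expert $(B,1)$. This choice does not depend on the marks or the weights. After block $\beta$, the expert makes at most $k_B-k_\beta+D_i$ mistakes.

Suppose $\beta>0$. On block $\beta$ the expert makes at most $T_{j-1}\le\delta\ell$ mistakes. Since $u^*\notin\Lambda_{\beta-1}$, that list consists of $J$ distinct patterns $u$, each satisfying
$$F_{\beta-1}(u)\le F_{\beta-1}(u^*)\le k_{\beta-1}.$$
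The probability that none of them is marked is $(1-1/Q)^J\le\delta$, so this event costs at most $\delta\ell$ mistakes in expectation. When one of them is marked, we apply the induction hypothesis to the recursive calls, which use fresh randomness, and then lemma 3.3. Altogether, the expected number of mistakes of the delegate on the first $\beta-1$ blocks is at most
$$k_{\beta-1}+3\delta\ell+6(j-1)\delta\ell+\mathbf E[Z_i].$$

By fact 2.2 and $\ell\ge T_0$, exponential weights adds at most $\delta\ell$. So, whatever the value of $\beta$, the expected number of mistakes on the segment is at most
$$k_B+D_i+(6j-1)\delta\ell+\mathbf E[Z_i].\tag{1}$$

Given the earlier anchors, $D_i/\ell$ is the probability that $A$ errs on entry $i$ of the realizable sample $(z_1,C(z_1)),\dots,(z_n,C(z_n))$. Hence $\sum_i\mathbf E[D_i]\le M\ell=\delta T_j$. Summing (1) over the segments completes the induction. □

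**Lemma 3.4.** For $\mathrm{Play}(L,\emptyset)$ on any fixed window, $\mathbf E[Z]\le\delta T_L$.

*Proof.* The division into windows and segments is fixed, and the rules for drawing anchors and marks do not involve $\Gamma$. We may therefore draw all anchors and marks in advance.

Fix a trial $t$ and condition on the anchors. On each of the $L$ levels, $t$ lies in one segment. These $L$ segments hold at most $nL$ anchors in total. If $t$ is handled by a call of level 0, then the input of that call is realizable. Hence some concept induces a marked vector in each of the $L$ segments.

By fact 2.1, the concepts induce at most $(nL+1)^d$ such $L$-tuples of vectors. Each tuple is entirely marked with probability $Q^{-L}$. Since $L^2\ge d$, the union bound gives $(nL+1)^dQ^{-L}\le\delta$. □

*Proof of theorem 3.1.* Run $\mathrm{Play}(L,\emptyset)$ on consecutive windows. By lemmas 3.2 and 3.4, on a complete window $S$ we have
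$$\mathbf E[\text{mistakes}]\le\mathrm{opt}(\emptyset,S)+(6L+1)\delta T_L\le \mathrm{opt}(\emptyset,S)+\varepsilon T_L.\tag{2}$$
An incomplete last window adds at most $T_L$ mistakes. Since $L\le d\le M$, the numbers $1/\delta$, $n$, $R$ and $B$ are polynomial in $M/\varepsilon$. Consequently $Q$, $J$ and $T_L$ are $(M/\varepsilon)^{O(\sqrt d)}$.

The lists $\Lambda_b$ are computed by fact 2.3. To find $u^b$, add $w_a$ copies of $(z_a,0)$ to the first $b-1$ blocks, for each $a$. Then list patterns until a marked one appears or the patterns are exhausted. The order of the listing is independent of the marks of this segment, so at most $Q$ patterns are listed in expectation. Marks are drawn when first needed and then stored.

Every sample passed to a subroutine has size polynomial in $T_L$, and at most $L(B+1)J$ experts are active at any time. An entire window therefore takes expected time $(M/\varepsilon)^{O(\sqrt d)}$. □

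## 4. A general lower bound on the cost of conversion

We now show that the square root cannot be improved. A strategy must either call $A$ very often or go on making mistakes for a very long time.

**Theorem 4.1.** Fix $0<\gamma\le1/2$ and $a\ge1$. There is $c>0$ such that the following holds for all sufficiently large $M$ and all $200\le d\le M^{\gamma/12}$.

1. There is $T\ge M^{c\sqrt d}$ with this property. For every conversion strategy that calls $A$ at most $T^a$ times per trial, there are a class of VC dimension at most $d$, a minimizer, a learner $A$ with mistake bound $M$, and a sequence of $T$ trials with at most $M^{-1+\gamma}T$ noisy labels, on which the strategy makes at least $T/3$ expected mistakes.
2. The same holds for some $T\ge M^{c\log d/\log\log d}$ with the further requirements that $A$ is proper and that the Helly number is at most $d$.

Neither the running time nor the number of calls to the minimizer is restricted.

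The parameters of this section are independent of those in section 3. Let $L$ be the largest integer with $50L^2\le d$ for part 1, and the largest integer with $5L(2L)^{5L}+2\le d$ for part 2. Put
$$B=\lfloor M^{\gamma/(4a)}\rfloor,\quad T=B^L,\quad N=\lceil20MT^{a+1}\rceil,\quad \rho=M^{-1+3\gamma/4},\quad m=\Big\lceil\frac{2\ln(TLN)}\rho\Big\rceil .$$
Then $T$ is as large as claimed. Since $T^{a+2}\le T^{3a}\le M^{3L/8}$, for large $M$ we also have
$$TLN\le M^{2+3L/8}\le M^{19L/8}.$$

The domain is $[T]$, and instance $t$ is presented in trial $t$. We first fix a family of sparse sets, which the strategy may know.

**Lemma 4.2.** There are sets $E_{j,i}\subseteq[T]$, indexed by $[L]\times[N]$, with the following properties. Sets are counted by their indices.

1. $\sum_{j,i}|E_{j,i}|\le4\rho LNT$.
2. Every set of $m$ points is disjoint from fewer than $m$ of the sets.
3. For $k\in\{5L,50L^2\}$ and every set $S$ of $k$ points, fewer than $k$ of the sets contain $5L$ or more points of $S$.

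*Proof.* Put each point in each set independently with probability $\rho$. Property 1 fails with probability at most $1/4$. Property 2 fails with probability at most $(TLN)^me^{-\rho m^2}\le(TLN)^{-m}$. For large $M$ we have $k\rho\le M^{-1/2}$, so for each $k$ property 3 fails with probability at most
$$\big(TLN(k\rho)^{5L}\big)^k\le M^{-Lk/8}.$$
These probabilities sum to less than 1. □

For $0\le j\le L$, partition $[T]$ into intervals of length $B^j$, called *blocks of level $j$*. Let $v_j(t)$ be the block of level $j$ containing $t$.

The hidden data $\omega$ consist of labels $y_1,\dots,y_T\in\{0,1\}$ and a *secret* $e_v\in[N]$ for every block $v$ of positive level. All of these are uniform and independent. For a block $v$ of level $j\ge1$, put $E(v)=E_{j,e_v}\cap v$. Let $\omega_{<t}$ consist of $y_1,\dots,y_{t-1}$ and the secrets of the blocks contained in $[t-1]$.

For $t\in[T]$, define
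$$P_t=\{s<t:y_s=1\}\setminus\bigcup_{v\subseteq[t-1]}E(v),\qquad 
\mathcal U_t=\Big\{\bigcup_{j=1}^L\big(E_{j,i_j}\cap v_j(t)\big):i_1,\dots,i_L\in[N]\Big\}.$$
For part 1, let $\mathcal W_t=\mathcal U_t$. For part 2, let $\mathcal W_t$ consist of all intersections of one or more members of $\mathcal U_t$. Finally, set
$$\mathcal C_t=\{P_t\setminus W,\ (P_t\setminus W)\cup\{t\}:W\in\mathcal W_t\},\qquad \mathcal C_{\le t}=\bigcup_{s\le t}\mathcal C_s,\qquad\mathcal C=\mathcal C_{\le T}.$$
Thus a concept of $\mathcal C_t$ respects the secrets of the blocks that end before $t$, but is not bound by those of the blocks containing $t$. The family $\mathcal C_{\le t}$ depends only on $\omega_{<t}$.

The label shown in trial $t$ is $y_t$. The target is
$$C^*=\{t:y_t=1\}\setminus\bigcup_vE(v),$$
which belongs to $\mathcal C_T$.

**Lemma 4.3.** If $t\le s$ and $C\in\mathcal C_s$, then $C\cap[t]\in\mathcal C_t$. Consequently $C\cap[t]\in\mathcal C_{\le t}$ for every $C\in\mathcal C$.

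*Proof.* Let $I$ be the set of positive levels $j$ with $v_j(t)\ne v_j(s)$. For $j\in I$, the block $v_j(t)$ ends before $s$, and $v_j(s)$ is disjoint from $[t]$. A block that meets $[t-1]$ either lies inside it or contains $t$. Hence
$$P_s\cap[t-1]=P_t\setminus D,\qquad\text{where } D=\bigcup_{j\in I}E(v_j(t)).$$

Let $U\in\mathcal U_s$ have indices $i_j$. On $[t-1]$, the set $D\cup U$ coincides with the member of $\mathcal U_t$ that has index $e_{v_j(t)}$ for $j\in I$ and index $i_j$ otherwise. Union distributes over intersection, so for every $W\in\mathcal W_s$ the set $D\cup W$ coincides on $[t-1]$ with a member of $\mathcal W_t$. Finally, both labels of $t$ are available in $\mathcal C_t$. □

**Lemma 4.4.** The VC dimension of $\mathcal C$ is at most $d$. In part 2, so is its Helly number.

*Proof.* Let $q$ be the largest VC dimension of any $\mathcal W_t$. Suppose $\mathcal C$ shatters $S$, and let $t=\max S$. A concept containing $t$ lies in some $\mathcal C_s$ with $s\ge t$. By lemma 4.3, $\mathcal W_t$ shatters $S\setminus\{t\}$. So the VC dimension of $\mathcal C$ is at most $q+1$.

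*Part 1.* Let $S$ have $k=50L^2$ points. Call an index $(j,i)$ heavy if $|E_{j,i}\cap S|\ge5L$. Fewer than $k$ indices are heavy. The trace on $S$ of a member of $\mathcal U_t$ is determined by its heavy indices and by at most $5L^2=k/10$ further points. The number of traces is therefore at most
$$k^L\sum_{r\le k/10}\binom kr\le2^{0.12k}\,2^{0.47k}<2^k .$$
Hence $q+1\le50L^2\le d$.

*Part 2.* Put $u=5L$, and suppose that $\mathcal W_t$ shatters a set $S_0$ of $u(2L)^u$ points. For every $x\in S_0$, some $U_x\in\mathcal U_t$ contains $S_0\setminus\{x\}$ but not $x$.

For $r=1,\dots,u$, pick $x_r\in S_{r-1}$. One of the $L$ sets $E_{j,i}\cap v_j(t)$ forming $U_{x_r}$, say $G_r$, contains at least $|S_{r-1}|/(2L)$ points of $S_{r-1}$. Let $S_r=S_{r-1}\cap G_r$. The sets $G_r$ have distinct indices, because $x_r$ belongs to $G_1,\dots,G_{r-1}$ but not to $G_r$. They have at least $u$ common points, which contradicts property 3. Thus $q<u(2L)^u$, and so $q+3\le d$.

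It remains to show that the Helly number is at most $q+3$. Let $S$ be unrealizable. Since $\emptyset\in\mathcal C_1$, the sample has a largest positive instance $t$. We may assume $(t,0)\notin S$. Then no set $P_t\setminus W$ with $W\in\mathcal W_t$ agrees with the part of $S$ on $[t-1]$. By lemma 4.3, it suffices to find $q+2$ examples of this part with the same property, and to add $(t,1)$.

If some positive instance below $t$ lies outside $P_t$, that example suffices. Otherwise, let $Y$ be the set of negative instances in $P_t$. Since $\mathcal W_t$ is closed under intersection, one of two things happens:

* no $W$ contains $Y$; or
* there is a positive instance $x<t$ that belongs to every $W$ containing $Y$.

Take a minimal $Y'\subseteq Y$ with the same property, keeping the same $x$ in the second case. By minimality, for every $y\in Y'$ some $W$ has trace $Y'\setminus\{y\}$ on $Y'$. Intersections of these sets give all proper subsets of $Y'$, so $|Y'|\le q+1$. The examples on $Y'$, together with $x$ in the second case, are as required. □

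Next we define the subroutines. On a sample whose largest instance is $t$, the minimizer returns the lexicographically first best concept of $\mathcal C_{\le t}$. By lemma 4.3, this is a best concept of $\mathcal C$.

The learner is given in figure 2. Let $\bar h=2$ in part 1 and $\bar h=d$ in part 2. A *center* of a nonempty $V\subseteq\mathcal C_{\le\tau}$ is a set that agrees with every labeled instance violated by less than a fraction $1/\bar h$ of $V$. Every center is contained in $[\tau]$.

In part 1 we use the majority vote as the center. In part 2, any $\bar h$ of these labeled instances are satisfied by a common member of $V$. Lemma 4.4 then gives a center in $\mathcal C$, which lies in $\mathcal C_{\le\tau}$ by lemma 4.3. We take the lexicographically first one, so the learner is proper. This use of the Helly number follows [9].

> **Algorithm** $A$.
>
> Initialize the *horizon* $\tau:=1$. **For** each example $(x,y)$:
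>
> 1. Let $V$ be the members of $\mathcal C_{\le\tau}$ that agree with all examples on which a mistake was made. Predict with the center of $V$, or with $\emptyset$ if $V$ is empty.
> 2. **If** $x>\tau$ and $y=1$, call $x$ a *leap* and set $\tau:=x$.
> 3. **For** each block $v$ of positive level that has just received its $m$th leap, *test* whether these $m$ leaps all avoid $E(v)$. If they do, set $\tau:=\max(\tau,\max v)$.

*Figure 2. The noise-free learner for the lower bound.*

**Lemma 4.5.** The learner $A$ has mistake bound $M$ on $\mathcal C$.

*Proof.* Let the target belong to $\mathcal C_s$. All leaps are at most $s$. The target avoids $E(v)$ for every block $v\subseteq[s-1]$ of positive level, so such a block receives at most $m$ leaps. A block of level 0 receives at most one. The interval $[s-1]$ is a union of at most $L(B-1)$ blocks. Hence there are at most $mLB$ leaps.

Between leaps the horizon is fixed. By lemma 4.3, $V$ contains the intersection of the target with $[\tau]$. Every mistake other than a leap removes at least a fraction $1/\bar h$ of $V$. Since $\ln|\mathcal C|\le d\ln(T+1)$, the total number of mistakes is at most
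$$(mLB+1)(1+\bar h\ln|\mathcal C|)=O\big(L^3d^2M^{1-\gamma/2}\ln^2M\big).$$
As $L\le d\le M^{\gamma/12}$, this is at most $M$ for large $M$. □

*Proof of theorem 4.1.* Consider a modified experiment. Whenever $A$ is called in trial $t$, all its tests on blocks containing $t$ are declared to fail. We may assume that the strategy respects its limit on calls in this experiment too.

A call in trial $t$ involves only instances in $[t]$. With the modification, the horizon never exceeds $t$, and every test actually carried out concerns a block inside $[t-1]$. Thus the whole hypothesis returned is determined by the query and $\omega_{<t}$. The same is true of the minimizer.

By induction, everything the strategy does up to and including its prediction in trial $t$ is a function of its coins and $\omega_{<t}$. Its prediction is therefore independent of $y_t$, and it makes $T/2$ expected mistakes in the modified experiment.

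Each call suppresses at most $L$ tests. The $m$ points of a suppressed test on $v$ are determined by the coins and $\omega_{<t}$, so they are independent of $e_v$. By property 2, the test would have succeeded with probability less than $m/N$. The real and modified experiments coincide unless some suppressed test would have succeeded. Since $Lm\le M$, this has probability at most
$$T^{a+1}Lm/N\le1/20.$$
So the strategy makes at least $0.45\,T$ expected mistakes in the real experiment.

The labels differ from $C^*$ in at most $\sum_v|E(v)|$ trials. By property 1, this sum has expectation at most $4\rho LT$. With probability at least $19/20$ it is at most $80\rho LT\le M^{-1+\gamma}T$. Discarding the other values of $\omega$ removes at most $T/20$ from the expected number of mistakes. Some remaining $\omega$ therefore forces at least $0.4\,T$ expected mistakes. Lemmas 4.4 and 4.5 supply the other requirements. □

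*Remark.* For strategies of bounded running time, the restriction to instances already presented is harmless. Embed $[T]$ at random in a much larger domain, whose other points belong to no concept and are ignored by both subroutines. The chance that the strategy names a future instance can then be made arbitrarily small.

## 5. Applications

Our first application gives a mistake bound of the form studied in [3], with an almost optimal coefficient of $K$. The adversary may choose each example after seeing the current hypothesis, so the result also covers equivalence queries.

**Corollary 5.1.** Let $\mathcal C$ have VC dimension $d$ and Helly number $h$, and let $A$ be proper with mistake bound $M$. Given a minimizer and $0<\varepsilon,\alpha\le1/2$, there is a proper conversion strategy that, with probability at least $1-\alpha$, makes at most
$$(1+\varepsilon)hK+(M/\varepsilon)^{O(\sqrt d)}$$
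mistakes against any adaptive adversary using at most $K$ noisy labels. It processes its $t$th mistake in expected time $(M/\varepsilon)^{O(\sqrt d)}\log(t/\alpha)$.

*Proof.* Put $\eta=\varepsilon/(8h)$ and $b=\lceil M/\eta\rceil$. Let $\Pi$ be the procedure $\mathrm{Play}(L,\emptyset)$ of section 3 with accuracy $\eta$, and let $W$ be the length of its window. Since $h\le M+1$, we have $W=(M/\varepsilon)^{O(\sqrt d)}$. All hypotheses of $\Pi$ belong to $\mathcal C$.

The strategy works in cycles. In each cycle it fills batches $S_1,\dots,S_W$ of $b$ counterexamples each. For a labeled instance $\xi$, let $\lambda_i(\xi)$ be the probability that $\Pi$ errs on $\xi$ after being run on one uniformly random member of each of $S_1,\dots,S_{i-1}$. Averaging (2) over these choices gives, for any batches and any $C\in\mathcal C$,
$$\sum_{i=1}^W\sum_{\xi\in S_i}\lambda_i(\xi)\le(\text{disagreements of $C$ on the batches})+\eta Wb.\tag{3}$$

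To fill $S_i$, start a fresh copy of $A$ and use its hypotheses. On receiving a counterexample $\xi$, estimate $\lambda_i(\xi)$ to within $\eta$ by independent runs of $\Pi$. If the estimate is below $1/h-\eta$, give $\xi$ to the copy of $A$. Otherwise add $\xi$ to $S_i$. With $O(\eta^{-2}\log(t/\alpha))$ runs for the $t$th counterexample, all estimates are accurate with probability at least $1-\alpha$. Assume that they are.

Every example given to the copy has $\lambda_i(\xi)<1/h$. By the union bound, any $h$ of them agree with some hypothesis of $\Pi$. They are therefore jointly realizable, so there are at most $M$ of them. Hence a cycle contains at most $(1+\eta)Wb$ mistakes.

Every member of $S_i$ has $\lambda_i(\xi)\ge1/h-2\eta$. By (3), a complete cycle contains at least $(1/h-3\eta)Wb$ noisy labels. Finally,
$$\frac{1+\eta}{1/h-3\eta}\le(1+\varepsilon)h,$$
and the last, incomplete cycle accounts for the additive term. □

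At polynomial cost, the coefficient of $K$ must instead be almost as large as that of the restart strategy.

**Corollary 5.2.** For every $0<\gamma\le1$ and $a\ge1$ there is a constant $d$ with the following property. No conversion strategy that makes at most $(Mt)^a$ calls to $A$ in trial $t$ can guarantee at most $M^{1-\gamma}K+M^a$ expected mistakes for all $M$. This holds even for proper learners of classes with VC dimension and Helly number at most $d$.

*Proof.* Apply part 2 of theorem 4.1 with parameters $\gamma/2$ and $2a$. Choose $d$ so large that $T\ge M^{a+1}$. The strategy then makes at most $T^{2a}$ calls per trial. Its guarantee would give at most $M^{-\gamma/2}T+T/M$ expected mistakes, which is less than $T/3$ for large $M$. □

Our last application needs no separate noise-free learner. Kozachinskiy and Steifer [12] give a deterministic learner that makes $O(256^{D})$ mistakes on any class of Littlestone dimension $D$. It accesses the class only by requesting concepts consistent with given samples. A minimizer answers these requests, so theorem 3.1 applies with $M=O(256^D)$.

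**Corollary 5.3.** Let $\mathcal C$ have VC dimension $d$ and Littlestone dimension $D$, and let $0<\varepsilon\le1/2$. With a minimizer as the only access to $\mathcal C$, one can make at most $K+\varepsilon T+(2^D/\varepsilon)^{O(\sqrt d)}$ expected mistakes on any fixed sequence of $T$ trials with at most $K$ noisy labels. The expected number of calls per trial to the minimizer and to the learner of [12] is $(2^D/\varepsilon)^{O(\sqrt d)}$.

## 6. Conclusions and open problems

Given a noise-free learner and a minimizer, noise tolerance can be obtained at cost $M^{O(\sqrt d)}$. For $d$ up to a small power of $M$, no black-box conversion improves the exponent by more than a constant factor. Both proofs have the same structure: the dimension $d$ is divided among about $\sqrt d$ time scales.

Our lower bound is unconditional, but it concerns black-box strategies only. We do not know whether a standard cryptographic assumption gives an explicit class with the same behavior.

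Our upper bound needs an exact minimizer, which is NP-hard to implement for many classes. It is open whether a proper learner alone suffices to approach the noise rate $1/h$ at cost $M^{O(\sqrt d)}$. For proper learners of classes with VC dimension and Helly number at most $d$, there also remains a gap between the exponents $\log d/\log\log d$ and $\sqrt d$.
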